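# The Price of Nonnegativity: Sharp Kullback–Leibler and Uniform Rates for Factor Models at Every Dimension and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long vectors of nonnegative responses are often modeled by nonnegative output patterns with nonnegative amplitudes that vary over covariates. We determine how much accuracy these sign constraints cost. Suppose that each mean response is nonnegative on $\mathbb R^D$ with $\beta$-Hölder norm at most one, with no relation between outputs. Put $\gamma=\max\{(D-1)/2,\,D-3\}$. For every $D\ge1$ and $\beta>0$, the best $P$ nonnegative components have worst-case generalized Kullback–Leibler error $P^{-\min(\beta/D,\,3/\gamma)+o(1)}$ on the unit cube. The best worst-case uniform error is $P^{-\min(\beta/D,\,2/\gamma)+o(1)}$. Signed components give order $P^{-\beta/D}$ in both losses. With three covariates, for example, the Kullback–Leibler exponent matches the signed one up to nine derivatives and then stops improving. The obstruction is already present for quadratic means, where it bounds from below the integrated quantile error of every nonnegative factor model. The matching constructions allow arbitrarily degenerate zeros. The results concern approximation exponents, not constants or fitting algorithms.

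**Keywords:** Approximation rate; Kullback–Leibler divergence; nonnegative matrix factorization; nonnegative rank; predictive distribution; saturation.

## 1 Introduction

Rainfall, streamflow and event counts cannot be negative, and an emulator of such outputs should respect this bound. When the response is a long vector, there are two common approaches. One extracts signed patterns by singular value decomposition (SVD), predicts their amplitudes, and clips the result (see Higdon et al., 2008, for the SVD emulator). The other keeps every pattern and amplitude nonnegative, as in nonnegative matrix factorization (NMF; Lee and Seung, 2001).

Li (2026) develops the second approach, combining generalized Kullback–Leibler (KL) NMF with rectified Gaussian process amplitudes. The experiments there raise a basic question. At rank ten, the clipped SVD emulator has quantile integrated squared error (QISE) 23.9, against 31.5 to 35.5 for the displayed single fits of the nonnegative model. The best results take the mean from an external predictor. Does a nonnegative factorization inherently need more components to describe a smooth mean? If so, how many more?

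We answer this question at the level of exponents. As in Li's setting, means vary smoothly over $D$ covariates, and nothing is assumed across output indices. For each of the KL and uniform losses there is a critical smoothness (Section 2). Up to that smoothness, nonnegative factors achieve the same exponent as signed factors. Beyond it, their exponent stays fixed. With one covariate the critical smoothness is infinite.

The obstruction is a zero set whose position and orientation change with the output index (Section 3). A family of quadratic means has an exact signed factorization of bounded rank, yet its nonnegative approximation error decays only polynomially in the rank. The resulting QISE bound holds for every kernel, dispersion parameter and training set.

The upper bounds let one component serve many separated parts of the covariate domain (Section 4). An arithmetic coloring decides which parts may share. An induction on the order of vanishing then covers arbitrary zeros. KL loss requires a further construction at fourth-order zeros, because a uniformly small error is too costly where the mean is very flat.

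**Related work.** The signed rate is classical width theory (Pinkus, 1985). Positive linear operators and splines with nonnegative coefficients saturate at order two (Korovkin, 1960; de Boor and Daniel, 1974). Here the amplitudes are arbitrary and the weights may depend nonlinearly on the mean, which raises the saturation order in every dimension. Through Yannakakis (1991), nonnegative factorization is tied to lifted polyhedra. That literature has very small lifts in univariate problems (Ben-Tal and Nemirovski, 2001; Bogomolov et al., 2015), general lower bounds on approximate nonnegative rank (Fawzi and Parrilo, 2015), and lower bounds for squared inner products at fixed accuracy in growing dimension (Fawzi, 2018).

Several proof ideas have earlier sources. Coloring separated patches and subtracting unwanted copies follows Shitov (2014) and Kwan et al. (2022). The splitting at a double zero is due to Fefferman and Phong (1978). Our coloring combines the digit convexity of Behrend (1946) with a staggered digit order like the interleaver of Forney (1971). Pohoata (2026) also uses sums of squares to avoid point–line incidences. The lower bound uses the insensitivity of incidence counts to small shifts (Hatami et al., 2020; Cohen et al., 2025), together with arguments from information complexity (Barak et al., 2013; Braverman and Weinstein, 2016).

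## 2 Factor model and main results

### 2.1 The approximation problem

A nonnegative factor model represents the mean of output $t$ at covariate $x\in[0,1]^D$ by
$$
\nu_t(x)=\sum_{p=1}^P w_{tp}V_p(x),\qquad w_{tp}\ge0,\quad V_p\ge0. \tag{1}
$$
Normalizing constants are absorbed into the amplitudes $V_p$. Both the intensity and the posterior predictive mean of Li (2026, Sections 2 and 4.4) have this form.

The norm $\|m\|_{C^\beta}$ bounds all derivatives of order less than $\beta$. It also bounds the Hölder seminorm of the highest of these derivatives, with exponent $\beta-\lceil\beta\rceil+1$. Let
$$
\mathcal H^\beta=\{m:\mathbb R^D\to[0,\infty):\ \|m\|_{C^\beta}\le1\}.
$$
Since the outputs are unrelated and may be arbitrarily many, one set of amplitudes must serve the whole class. Define
$$
\operatorname{KL}(m\|\nu)=\int_{[0,1]^D}\Big(m\log\frac m\nu-m+\nu\Big)dx,\qquad
E_P^{\rm KL}=\inf_{V_1,\dots,V_P\ge0}\ \sup_{m\in\mathcal H^\beta}\ \inf_{w\ge0}\ \operatorname{KL}\Big(m\,\Big\|\sum_pw_pV_p\Big).
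$$
The amplitudes range over bounded Borel functions. Define $E_P^\infty$ in the same way with loss $\sup_{[0,1]^D}|m-\nu|$.

If the factors may have either sign and only the fitted values must be nonnegative, both errors have order $P^{-\beta/D}$ (Supplement S1.3).

### 2.2 Sharp exponents

Throughout,
$$
n=D-1,\qquad \gamma=\max\{n/2,\ n-2\},
$$
and division by $\gamma=0$ gives $\infty$.

**Theorem 1 (KL rate).** *For every $D\ge1$, $\beta>0$ and $\kappa>0$, there are $c=c(D,\beta)>0$ and $C=C(D,\beta,\kappa)$ such that, for all $P\ge1$,*
$$
cP^{-\min(\beta/D,\,3/\gamma)}\le E_P^{\rm KL}\le CP^{-\min(\beta/D,\,3/\gamma)+\kappa}.
$$

**Theorem 2 (Uniform rate).** *With the same quantifiers,*
$$
cP^{-\min(\beta/D,\,2/\gamma)}\le E_P^{\infty}\le CP^{-\min(\beta/D,\,2/\gamma)+\kappa}.
$$

Both upper bounds can be attained with infinitely differentiable amplitudes. The lower bounds are proved in Supplement S1 and the upper bounds in Supplements S2 and S3. Table 1 lists the critical smoothness.

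| $D$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $D\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| KL loss, $3D/\gamma$ | $\infty$ | 12 | 9 | 8 | 15/2 | 6 | 21/4 | 3 |
| Uniform loss, $2D/\gamma$ | $\infty$ | 8 | 6 | 16/3 | 5 | 4 | 7/2 | 2 |

**Table 1:** Nonnegative factors attain the signed exponent exactly when $\beta$ is at most the listed value.

## 3 Moving zeros

Let $D\ge2$ and write $x=(v,z)\in[0,1]^n\times[0,1]$. For $t=(a,b)\in[0,1]^n\times[0,1/4)$, consider
$$
m_t(x)=\Big(z-b-\frac{a\cdot v}{2n}\Big)^2. \tag{2}
$$
These means have an exact signed factorization of rank at most $\binom{D+2}2$.

**Proposition 1 (Quadratic means).** *There is $c=c(D)>0$ such that every $\nu_t(x)=\sum_{p\le P}w_p(t)V_p(x)$ with nonnegative Borel factors satisfies*
$$
\iint(\sqrt\nu-\sqrt m)^2\,dx\,dt\ge cP^{-3/\gamma},\qquad
\iint(\nu-m)^2\,dx\,dt\ge cP^{-5/\gamma},\qquad
\sup|\nu-m|\ge cP^{-2/\gamma}.
$$

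A signed model produces a zero by cancellation. In (1), every component used by an output must instead be small on that output's zero set. The proof shows that a component can be small on these hyperplanes, and much larger just beside them, only on a small fraction of the nearby pairs $(x,t)$.

**Corollary 1 (Quantile error).** *Let $D\ge2$. For each $P$ there are $T\le CP^{5D/(2\gamma)}$ means of the form (2) with the following property. If the true quantile functions $Q_{*,t,x}$ have these means, and the predictive quantile functions $\widehat Q_{t,x}$ have means of the form (1), then*
$$
\frac1T\sum_{t=1}^T\int_{[0,1]^D}\int_0^1\{\widehat Q_{t,x}(u)-Q_{*,t,x}(u)\}^2\,du\,dx\ge cP^{-5/\gamma}.
$$

More training data and better estimates of higher L-moments cannot remove this error while the predictive mean keeps the form (1).

## 4 Sharing components

### 4.1 Rescaling and stray copies

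A smooth function bounded away from zero can be approximated by nonnegative factors at the signed rate (Lemma S2). We therefore cover the zeros by small boxes, rescale, and repeat.

Fix a set $S$ and a finite collection of invertible affine maps $\Phi$, colored with $\Gamma$ colors. Write $\Phi'\sim\Phi$ for equal colors. For a function $F$, choose a set $\mathcal A$ of *active* maps with disjoint boxes $\Phi S$. For a scale $\lambda>0$, put $F_\Phi=\lambda^{-1}F\circ\Phi$. Define the remainder $R$ on $S$ by
$$
F=\lambda\sum_{\Phi\in\mathcal A}\ \sum_{\Phi'\sim\Phi}\mathbf 1_{\Phi'S}\,F_\Phi\circ\Phi'^{-1}+R. \tag{3}
$$
If amplitudes $V_1,\dots,V_P$ approximate every $F_\Phi$, then the double sum is approximated by the $\Gamma P$ amplitudes
$$
\sum_{\Phi'\text{ of a given color}}\mathbf 1_{\Phi'S}\,V_p\circ\Phi'^{-1}.
$$
The cost is the number of colors, which can be far below the number of boxes. We call the terms with $\Phi'\ne\Phi$ *stray copies*. They must fall where $F$ is large enough to absorb them.

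### 4.2 Coloring tilted boxes

Let $Z=2n+2$ and $S_0=[0,1)^n\times[-Z,Z]$. For $0<\eta\le u$ with $1/u$ an integer, consider the maps
$$
\Phi(v,z)=(\xi+uv,\ \zeta+u\,\alpha\cdot v+\eta z), \tag{4}
$$
where $\xi\in u\mathbb Z^n\cap[0,1)^n$, $\alpha\in(\eta/u)\mathbb Z^n\cap[-M,M]^n$ and $\zeta\in\eta\mathbb Z\cap[-M,M]$. The *column* of $\Phi$ is $(\xi+[0,u)^n)\times\mathbb R$. We say that $\Phi$ *fits* an affine function $\psi$ if $|\psi(\xi)-\zeta|\le\eta$ and $|\nabla\psi-\alpha|_\infty\le\eta/u$.

**Proposition 2 (Coloring).** *Let $n\ge0$, $\theta\in[1/2,1)$, $M\ge1$ and $\kappa,\iota\in(0,1)$. Put $q=\max\{1,n(1-\theta)\}$. There are $\eta\le u\le\iota$ with $u^{1/\theta}\le\iota\eta$, and a coloring of the maps (4) with at most $\eta^{-n\theta-\kappa}$ colors, such that the following holds.*

*Let $\mathcal A$ contain at most one map per column, each fitting an affine function $\psi_\Phi$. If $(v,z)$ lies in the boxes of exactly $J\ge1$ stray copies, then for some $\Phi\in\mathcal A$ the offset $s=|z-\psi_\Phi(v)|$ satisfies*
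$$
J\le\iota\,(s/\eta)^q,\qquad (|v-\xi|+u)^{1/\theta}\le\iota s. \tag{5}
$$

Near a double zero, $F$ has order $s^2$ and each copy has order $\eta^2$. The copies can be absorbed if $n(1-\theta)\le2$. The smallest admissible $\theta$ gives $n\theta=\gamma$, which matches Proposition 1.

## 5 Discussion

Nonnegativity of the response and nonnegativity of the factors are different modeling assumptions. Up to the smoothness in Table 1, the second costs no power of the rank. Beyond it, a signed mean model is polynomially more accurate in the worst case. This supports letting an external predictor supply the mean, as in Li (2026).

The constants in our constructions are very large, so the theorems do not predict errors at rank ten. They also do not show that a fitting algorithm finds the optimal amplitudes. For mean squared error, our bounds give the exact exponent $2\beta/D$ when $\beta\le2D/\gamma$. For larger $\beta$ they place it between $4/\gamma$ and $\min(2\beta/D,5/\gamma)$, and we have not determined its value.

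# Supplement

## S1 Lower bounds

### S1.1 One component

Let $n\ge1$ and identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$. Under $\mathbb E_s$, let $v,a\in[0,1]^n$ and $b\in\mathbb T$ be independent and uniform, and let $z=b+a\cdot v/(2n)+s$ modulo one. Both $x=(v,z)$ and $t=(a,b)$ are uniform. For integrable $f(x),g(t)\ge0$, put $\bar f=\mathbb E_s[f\mid t]$ and $\bar g=\mathbb E_s[g\mid x]$.

**Lemma S1.** *If $\mathbb E_sfg<\infty$, then for all $s'$ and $L>0$,*
$$
\mathbb E_s[fg;\ fg\le L^n\bar f\bar g]\le n\,\mathbb E_{s'}fg+C_n\sqrt{L|s-s'|}\ \mathbb E_sfg.
$$

*Proof.* On $L^2([0,1]\times\mathbb T)$, define
$$
R_rG(v,z)=\int_0^1G\big(a,\ z-av/(2n)-r\big)\,da.
$$
On the $k$th Fourier mode in $z$, this is $e^{-2\pi ikr}$ times a Fourier transform in $a$ evaluated at $kv/(2n)$. For $k\ne0$, Plancherel's theorem bounds its norm by $(2n/|k|)^{1/2}$. Hence
$$
\|R_r-R_{r'}\|\le\sup_{k\ne0}\ \min\{2,\,2\pi|k||r-r'|\}\,(2n/|k|)^{1/2}\le C|r-r'|^{1/2}.
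$$

For integrable $F,G\ge0$, let $F_j$ be the restriction of $F$ to $\{2^j\le F/R_rG<2^{j+1}\}$. Define $G_k$ likewise from $G/R_r^*F$. Then
$$
\|F_j\|_2^2\le2^{j+1}\langle F_j,R_rG\rangle,\qquad \|G_k\|_2^2\le2^{k+1}\langle F,R_rG_k\rangle.
$$
Apply Cauchy–Schwarz along each diagonal $j+k=\text{constant}$, and sum the resulting geometric series. This gives
$$
\sum_{2^{j+k}\le L}\langle F_j,R_rG_k\rangle\le\langle F,R_{r'}G\rangle+C\sqrt{L|r-r'|}\,\langle F,R_rG\rangle. \tag{S1}
$$
The left side dominates the part of $\langle F,R_rG\rangle$ on which $FG\le L(R_rG)(R_r^*F)$.

Now take $n$ independent pairs $x_i=(v_i,z_i)$, $t_i=(a_i,b_i)$, with $v_i,a_i,b_i$ independent uniform and $z_i=b_i+a_iv_i/(2n)+s/n$. Setting $z=\sum z_i$ and $b=\sum b_i$ modulo one reproduces $\mathbb E_s$. Let $f_i$ and $g_i$ be the conditional expectations of $f$ and $g$ given $(t_1,\dots,t_i,x_{i+1},\dots,x_n)$. Then $f_0=f$, $f_n=\bar f$, $g_0=\bar g$ and $g_n=g$. Almost surely on $\{fg>0\}$,
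$$
\frac{fg}{\bar f\bar g}=\prod_{i=1}^n\frac{f_{i-1}g_i}{f_ig_{i-1}}.
$$
If the product is at most $L^n$, some factor is at most $L$.

Fix $i$ and condition on $(t_{<i},x_{>i})$. Then $F=f_{i-1}$ depends only on $x_i$, and $G=g_i$ only on $t_i$. With $r=s/n$, independence of the pairs gives
$$
g_{i-1}=R_rG,\qquad f_i=R_r^*F,\qquad \mathbb E_s[fg\mid t_{\le i},x_{\ge i}]=FG.
$$
Changing only the $i$th offset to $r'=r+s'-s$ produces $\mathbb E_{s'}$. Apply (S1), average over the conditioning variables, and sum over $i$. ∎

### S1.2 Proofs of Proposition 1 and Corollary 1

Since $\iint m\le1/4$, all three bounds are immediate if $\iint\nu>1$. Assume otherwise. After discarding components that vanish almost everywhere, all factors are integrable. Put $f_p=V_p$, and let $g_p=w_p$, extended by zero to $b\ge1/4$.

For $0\le s\le1/4$ and $b<1/4$, no reduction modulo one occurs under $\mathbb E_s$, and $m=s^2$. Let
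$$
e(s)=\mathbb E_s[(\sqrt\nu-s)^2;\ b<1/4].
$$
We claim that, for small constants $c_1,c_2$ and $\delta=c_2P^{-1/\gamma}$,
$$
\int_0^{2\delta}e(s)\,ds\ge c_1^3\delta^3. \tag{S2}
$$

Suppose not. There are $s'\in[0,c_1\delta]$ and $s\in[\delta,2\delta]$ with $e(s),e(s')\le c_1^2\delta^2$. Thus $\mathbb E_{s'}\nu\le4c_1^2\delta^2$ and $\mathbb E_s\nu\le4\delta^2$. By Markov's inequality, the event
$$
\Omega=\{b<1/4,\ s/2\le\sqrt\nu\le2s\}
$$
has $\mathbb P_s$-probability at least $1/5$. Hence $\mathbb E_s[\nu;\Omega]\ge\delta^2/20$.

Apply Lemma S1 to each component with $L=c_1^2/\delta$. Put $\Lambda=L^n$ and $\Omega_p=\Omega\cap\{f_pg_p>\Lambda\bar f_p\bar g_p\}$. For small $c_1$,
$$
\sum_p\mathbb E_s[f_pg_p;\Omega_p]\ge\delta^2/40. \tag{S3}
$$
On $\Omega$ we have $f_pg_p\le16\delta^2$. We bound the summands in two ways.

First, on $\Omega_p$ either $f_p>\Lambda^{1/2}\bar f_p$ or $g_p>\Lambda^{1/2}\bar g_p$. Conditional Markov inequalities give $\mathbb P_s(\Omega_p)\le2\Lambda^{-1/2}$. So (S3) implies $P\ge c\Lambda^{1/2}$.

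Second, Cauchy–Schwarz gives
$$
\mathbb E_s[f_pg_p;\Omega_p]\le\frac{4\delta}{\sqrt\Lambda}\,\mathbb E_s\frac{f_pg_p}{(\bar f_p\bar g_p)^{1/2}}
\le\frac{4\delta}{\sqrt\Lambda}\Big(\mathbb E_s\frac{f_pg_p}{\bar g_p}\ \mathbb E_s\frac{f_pg_p}{\bar f_p}\Big)^{1/2}
\le\frac{4\delta}{\sqrt\Lambda}\Big(\int f_p\int g_p\Big)^{1/2}.
$$
Since $\sum_p\int f_p\int g_p\le1$, (S3) also implies $P\ge c\delta^2\Lambda$.

Together these give $P\ge c\delta^{-\gamma}$, with $c$ independent of $c_2$. This is false for small $c_2$, which proves (S2).

The left side of (S2) is the integral of $(\sqrt\nu-\sqrt m)^2$ over a set of measure $\delta/2$. This proves the first bound of Proposition 1. The other two follow from $(\sqrt\nu-\sqrt m)^2\le|\nu-m|$ and Hölder's inequality on that set. ∎

For Corollary 1, divide the index set into equal cubes of side comparable to $c'P^{-5/(2\gamma)}$, and take one output in each. Extend the weights as constants on the cubes. Since $m_t$ is Lipschitz in $t$, the second bound of Proposition 1 persists for these outputs when $c'$ is small. By Jensen's inequality, integrated squared quantile error is at least the squared error of the mean. ∎

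### S1.3 The signed rate and the lower bounds in the theorems

Let $\mathcal V$ be a linear space of bounded functions with dimension at most $P$. Divide the unit cube into $N=h^{-D}$ equal cubes, with $2P\le N\le CP$. Consider the step functions on these cubes that are bounded by one and orthogonal to $\mathcal V$. An extreme point $g$ of this polytope has at least $N-P$ values equal to $\pm1$. After a sign change, at least $N/4$ values equal $1$.

Let $m\in\mathcal H^\beta$ consist of a bump of height $ch^\beta$ in each of those cubes. For every $\nu\in\mathcal V$,
$$
\|m-\nu\|_1\ge\int g(m-\nu)=\|m\|_1\ge ch^\beta.
$$
If $\nu\ge0$ and $H=\|\sqrt m-\sqrt\nu\|_2$, then $\|m-\nu\|_1\le H(2\|m\|_1^{1/2}+H)$. Hence $\operatorname{KL}(m\|\nu)\ge H^2\ge ch^\beta$. Both errors are therefore at least $cP^{-\beta/D}$.

Conversely, piecewise Taylor polynomials plus $Ch^\beta$ give $0\le\nu-m\le Ch^\beta$. For $\nu\ge m$, the inequality $\log y\le y-1$ gives
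$$
\operatorname{KL}(m\|\nu)\le\int\frac{(\nu-m)^2}{\nu}\le\int(\nu-m). \tag{S4}
$$
This proves the signed rate.

After multiplication by a fixed cutoff and a small constant, the means (2) belong to $\mathcal H^\beta$. Near-optimal weights can be chosen rational, and hence measurable in $t$. Proposition 1 now gives the remaining lower bounds in Theorems 1 and 2. ∎

## S2 Proof of Proposition 2

Put $\sigma=(1-\theta)/\theta\le1$. Fix an integer $d\ge n+2$, and set
$$
b=d+2,\qquad K=d^2,\qquad \tau_k=\lceil(k+b)/\sigma\rceil,\qquad u=B^{-b\tau_K},\qquad \eta=uB^{-bK}.
$$
The integer base $B$ is chosen last. Constants may depend on $n,\theta,M,d$, but not on $B$.

**Stages.** Expand $\xi$ and the fractional part of $\alpha$ in base $B$. The digit at position $i$ is the coefficient of $B^{-i}$, a vector in $\{0,\dots,B-1\}^n$. For $d\le k\le K$ and $1\le e\le d$, assign to *stage* $k$ the positions
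$$
i(k,e)=b\tau_k-(d+1)e\ \text{ of }\xi,\qquad j(k,e)=bk-(d+1)e\ \text{ of }\alpha.
$$
A position determines $e$ modulo $b$, and then $k$. So no position is assigned twice.

Let $\mathbf x_k\in\mathbb Z^{nd}$ list the stage-$k$ digits of $\xi$ in increasing order of $e$. Let $\mathbf a_k$ list those of $\alpha$ in decreasing order of $e$. Let $\xi^{(k)}$ and $\alpha^{(k)}$ be the parts of $\xi$ and $\alpha$ carried by stages $k,\dots,K$. Put
$$
\ell_k=b(\tau_k+k)-(d+1)^2.
$$

For $k',k''\ge k$, write $g=\tau_{k'}-\tau_k+k''-k\ge0$ and $E=e+e'-d-1\le d-1$. Then
$$
i(k',e)+j(k'',e')-\ell_k=g+(d+1)(g-E).
$$
This is at most $-3$ if $E>g$, at least $2$ if $E<g$, and equal to $g$ if $E=g$. It equals zero exactly when $k'=k''=k$ and $e+e'=d+1$. It equals one only when $k'=k$ or $k''=k$. Multiplying out the expansions therefore gives, for any $\alpha$ and $\xi$,
$$
B^{\ell_k}\alpha^{(k)}\cdot\xi^{(k)}\equiv(\mathbf a_k+\mathbf q_k)\cdot\mathbf x_k+\mathbf a_k\cdot\mathbf r_k+O(1)\pmod{B^3}. \tag{S5}
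$$
Here $\mathbf q_k=O(1)$ depends only on $\alpha$, and $\mathbf r_k=O(1)$ only on $\xi$. They collect the terms of value one.

**Colors.** Define
$$
H_k=B^{\ell_k}\{\zeta-(\alpha-\alpha^{(k)})\cdot\xi\}-\tfrac12|\mathbf a_k|^2-\mathbf a_k\cdot\mathbf r_k.
$$
Let $L$ be a large integer independent of $B$. The color of $\Phi$ records:

- $\xi-\xi^{(d)}$, $\alpha-\alpha^{(d)}$, and $\zeta/\eta$ modulo $B$;
- for every stage, $\mathbf a_k-\mathbf x_k$, $\mathbf x_k$ modulo $L$, and $\lfloor H_k\rfloor$ modulo $B^3$.

Each of $\xi$ and $\alpha$ has $m_0=d(K-d+1)$ assigned positions. The number of colors is at most
$$
Cu^{-n}B^{n(bK-m_0)+3K+1}\le Cu^{-n}B^{(3n+4)d^2}.
$$
The definitions also give $\eta\le B^{-d^3}$ and $B^{\theta b^2}\le\eta^\theta/u\le B^{2b^2}$. Taking $d$ and then $B$ large gives the required number of colors and the bounds on $u$.

**Separation.** Let $\Phi'\sim\Phi$ have $\xi'\ne\xi$, and let $k$ be the first stage at which their digits differ. Put $\mathbf h=\mathbf x_k'-\mathbf x_k=\mathbf a_k'-\mathbf a_k$, so that $L\le|\mathbf h|\le CB$. The two maps share $\xi-\xi^{(k)}$ and $\alpha-\alpha^{(k)}$. Apply (S5) to $(\alpha,\xi')$ and to $(\alpha,\xi)$, and use
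$$
\mathbf a_k\cdot\mathbf h=\tfrac12\big(|\mathbf a_k'|^2-|\mathbf a_k|^2-|\mathbf h|^2\big).
$$
The result is
$$
B^{\ell_k}\{\zeta'-\zeta-\alpha\cdot(\xi'-\xi)\}\equiv H_k'-H_k+\tfrac12|\mathbf h|^2+O(|\mathbf h|)\equiv\tfrac12|\mathbf h|^2+O(|\mathbf h|)\pmod{B^3}.
$$
For large $L$ and then large $B$, the last expression lies in $[1,B^3-1]$. Hence
$$
|\zeta'-\zeta-\alpha\cdot(\xi'-\xi)|\ge B^{-\ell_k}. \tag{S6}
$$

The digit positions give
$$
|\xi'-\xi|\le CB^{1+d(d+1)-b\tau_k},\qquad |\alpha'-\alpha|\le CB^{1+d(d+1)-bk}.
$$
For $(v,z)\in\Phi'S_0$, the quantity $z-\psi_\Phi(v)$ differs from the expression in (S6) by
$$
O\big(u|\alpha'-\alpha|+(\eta/u)|\xi'-\xi|+\eta\big)=O(B^{-\ell_k-d}).
$$
Thus $s\ge B^{-\ell_k}/2$. Since $1/\theta=1+\sigma\le2$ and $\sigma\tau_k\ge k+b$,
$$
(|v-\xi|+u)^{1/\theta}\le CB^{2(d+1)^2-(1+\sigma)b\tau_k}\le CB^{-\ell_k-1}.
$$
This gives the second inequality in (5).

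If instead $\xi'=\xi$ and $\Phi'\ne\Phi$, then $\alpha'=\alpha$ and $|\zeta'-\zeta|\ge B\eta$. So $s\ge B\eta/2$, and that inequality again holds.

**Counting.** A point and a color determine at most one box. Indeed, the point fixes $\xi'$, the color then fixes $\alpha'$, and the possible heights are $B\eta$ apart. Each active map therefore contributes at most one copy at the point.

If the only stray copy there has $\xi'=\xi$, then $J=1$ and (5) holds. Otherwise choose the contributing $\Phi$ whose first differing stage $k$ is smallest. Every contributing $\xi$ agrees with $\xi'$ outside stages $k,\dots,K$. Consequently
$$
J\le B^{nd(K-k+1)},\qquad s/\eta\ge\tfrac12B^{\,b(K-k)/(1-\theta)+d^2}.
$$
Since $q/(1-\theta)\ge n$ and $qd^2\ge nd+1$, we obtain $J\le CB^{-1}(s/\eta)^q$. This proves (5) for large $B$. ∎

## S3 Upper bounds

### S3.1 Losses and recursion

All approximants will satisfy $\nu\ge F$. On a bounded Borel set $S$, with $0/0=0$, put
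$$
\Delta_\infty=\sup_S(\nu-F),\qquad \Delta_\chi=\Delta_\infty^2+\int_S\frac{(\nu-F)^2}{\nu}.
$$
For a family of functions, let $N(\varepsilon)$ be the least number of nonnegative amplitudes that achieves loss at most $\varepsilon$ for every member. The family has *exponent* $\omega$ if $N(\varepsilon)=O(\varepsilon^{-\omega-\kappa})$ for every $\kappa>0$.

An exponent is preserved under restriction of $S$, finite unions of sets or families, finite sums, constant multiples and fixed invertible affine changes of variable. For sums under $\Delta_\chi$, use $(e_1+e_2)^2/(\nu_1+\nu_2)\le e_1^2/\nu_1+e_2^2/\nu_2$.

Call a family *bounded* if its members are nonnegative and uniformly bounded in $C^\beta$ on a fixed neighborhood of $\bar S$. By (S4), it suffices to prove that bounded families have the exponents
$$
\omega_\infty=\max\{D/\beta,\ \gamma/2\},\qquad \omega_\chi=\max\{D/\beta,\ \gamma/3\}.
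$$
We first treat $\Delta_\infty$, by induction on $D$, and then $\Delta_\chi$. Steps common to both are written once. Until Section S3.5, assume
$$
\beta\ge\beta_0:=\min\{5,\ 2D/\gamma\}.
$$
Note that $\beta_0=5$ when $n\le4$.

**Lemma S2 (Positive functions).** *Suppose that each member of a family satisfies $1/A\le F\le A$ on $S$. Suppose also that, on the part of $S$ in any cube of side $r\le1$, it is within $Hr^k$ of a polynomial of degree less than $k$, where $k>0$ is real. Then $C(1+H/\tau)^{D/k}$ amplitudes achieve $\Delta_\infty\le\tau\le1$, with $C$ independent of $H$ and $\tau$.*

*Proof.* Cut $S$ by cubes with $Hr^k\le\tau/2$. On each piece there is a polynomial between $F$ and $F+\tau$, and hence between $1/A$ and $A+1$.

Take an Auerbach basis for the restricted polynomial space, of dimension $j$, in the supremum norm. Its elements and coordinate functionals have norm one. Round each coordinate of the polynomial up or down to a multiple of $1/(Aj)$. Every rounding changes it by at most $1/A$ and so is nonnegative on the piece. The polynomial is a convex combination of its roundings. The number of possible roundings is bounded in terms of $A$ and $j$. Extend the nonnegative ones by zero and use them as amplitudes. ∎

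The boxes and columns in a decomposition (3) generate a finite partition of $S$. On each part, $R$ is a fixed finite sum of terms $\pm F\circ(\text{affine map})$, each defined on a convex set containing that part. Taylor's theorem and Lemma S2 therefore handle every part on which $R$ is bounded away from zero.

We will use the following **recursion principle**. Suppose that each $F_\Phi$ in (3) belongs to the original uniformly bounded family, and that the remainders have exponent $\omega$. Suppose also that losses $\varepsilon'$ for the $F_\Phi$ and $\varepsilon''$ for $R$ give total loss at most $C\vartheta\varepsilon'+2\varepsilon''$. Then
$$
N(\varepsilon)\le\Gamma\,N\big(\varepsilon/(2C\vartheta)\big)+N_R(\varepsilon/4). \tag{S7}
$$
Assume that, for each $\kappa>0$, we can make $\vartheta$ arbitrarily small with $C$ fixed and $\Gamma\le C\vartheta^{-\omega-\kappa}$. Choose $\vartheta$ so that $\Gamma(2C\vartheta)^{\omega+2\kappa}\le1/2$, and iterate (S7) until one constant amplitude suffices. The terms form a geometric series, so the family has exponent $\omega$. The constants in $N_R$ may depend on $\vartheta$.

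### S3.2 Double zeros

**Lemma S3.** *Let $Q\subset\mathbb R^n$ be a cube. Consider a bounded family on $Q\times[0,1]$ whose members satisfy*
$$
A^{-1}\{z-\phi(v)\}^2\le F(v,z)\le A\{z-\phi(v)\}^2
$$
*on a fixed neighborhood, where $\phi$ may depend on $F$ and $\|\phi\|_{C^{\beta-1}}\le A$. This family has $\Delta_\infty$-exponent $\omega_\infty$.*

*Proof.* Take $\theta=1/2$ if $n\le4$ and $\theta=1-2/n$ otherwise. Then $n\theta=\gamma$, $q\le2$ and $\theta\beta>2$. Put $\sigma=1/\theta-1$, so that $\sigma\le\min\{1,\beta-2\}$.

Call a function $\phi$ on $[0,1]^n$ *normalized* if $|\phi(0)|$, $|\nabla\phi(0)|_\infty$ and the $\sigma$-Hölder seminorm of $\nabla\phi$ are at most one. Then $|\phi|\le Z-1$. If $\Phi$ fits the tangent plane of $\phi$ at $\xi$, it pulls the graph back to that of
$$
\phi_\Phi(v)=\eta^{-1}\{\phi(\xi+uv)-\zeta-u\,\alpha\cdot v\}.
$$
This function meets the first two conditions, and the seminorm is multiplied by at most $u^{1/\theta}/\eta$.

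Cover the original graph by boxes of the form (4), one per column, with $\eta=u$ a small constant. Outside these boxes Lemma S2 applies. Only finitely many maps occur. We may therefore work on $S_0$ with $\phi$ normalized.

Fix $\kappa>0$ and an integer $k>\max\{\beta,D/\kappa\}$. Convolve $F$ at scale $\varepsilon^{1/\beta}$ with a smooth compactly supported kernel that reproduces polynomials of degree less than $\beta$, and add $C\varepsilon$. For small $\varepsilon$, the result lies between $F+\varepsilon$ and $F+C'\varepsilon$. After enlarging $A$, it belongs to the class $\mathcal K_\varepsilon$ of functions on $S_0$ that satisfy, for some normalized $\phi$,
$$
A^{-1}\le\frac{F}{(z-\phi)^2+\varepsilon}\le A,\qquad |\nabla^kF|\le A\varepsilon^{1-k/\beta}.
$$
Let $N(\varepsilon,\tau)$ count the amplitudes needed for $\Delta_\infty\le\tau$ on $\mathcal K_\varepsilon$, where $\varepsilon,\tau\le1$.

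Apply Proposition 2 with small $\iota$, and suppose $\varepsilon\le\eta^2$. In each column activate a map that fits the tangent plane at $\xi$, and take $\lambda=\eta^2$. Active boxes lie in $S_0$. The linear part of $\Phi$ has norm at most $Cu\le\eta^{2/\beta}$. Hence $F_\Phi\in\mathcal K_{\varepsilon/\eta^2}$.

On active boxes $|z-\phi|\le2Z\eta$, and elsewhere $|z-\phi|\ge\eta$. At a point with $J\ge1$ stray copies, (5) gives
$$
|z-\phi(v)|\ge s-|v-\xi|^{1/\theta}\ge s/2,\qquad J\eta^2\le4\iota\{z-\phi(v)\}^2.
$$
Each copy is at most $A(4Z^2+1)\eta^2$. For small $\iota$, the stray copies therefore miss all active boxes and sum to at most $F/2$. Also $(J+1)\eta^2\le1/2$.

So $R$ vanishes on the active boxes and is at least $\eta^2/(2A)$ elsewhere. Errors $\tau$ for the $F_\Phi$ contribute at most $\tau/2$. Lemma S2 gives
$$
N(\varepsilon,\tau)\le\eta^{-\gamma-\kappa}N(\varepsilon/\eta^2,\tau)+C\varepsilon^{-D/\beta}\tau^{-\kappa}.
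$$
For $\varepsilon>\eta^2$, Lemma S2 gives the last term alone. Iterating,
$$
N(\varepsilon,\varepsilon)\le C\varepsilon^{-\kappa}\sum_{j\ge0:\ \eta^{2j}\ge\varepsilon}\eta^{-j(\gamma+\kappa)}(\eta^{2j}/\varepsilon)^{D/\beta}\le C\varepsilon^{-\omega_\infty-2\kappa}.\qquad∎
$$

### S3.3 Induction on the order of vanishing

Fix $c>0$. For an integer $0\le m<\beta$, a point has *type* $m$ for $F$ if $|\nabla^mF|\ge c$ there. If $\beta>4$, it has *type* $4^-$ if the linear map $e\mapsto\partial_e\nabla^3F$ has a second singular value, and that value is at least $c$. Order the types as $0,1,2,3,4^-,4,5,\dots$.

**Lemma S4.** *Consider a bounded family for which, with a common $c>0$, every point of $S$ has some type for every member. It has exponent $\omega_\infty$ for $\Delta_\infty$ and $\omega_\chi$ for $\Delta_\chi$.*

*Proof.* We induct on the largest type needed. Type 0 is covered by Lemma S2.

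The derivatives involved are equicontinuous. By covering $S$ with small balls, we may assume that one type holds throughout a neighborhood. A finite set of directions detects every symmetric $m$-linear form. After splitting the family and changing coordinates, we may assume that
$$
S=[0,1)^D,\qquad F\ge0\ \text{ and }\ |\partial_z^mF|\ge1/A\ \text{ on }U=[-1,2]^D.
$$
For type $4^-$, take $m=4$. We may then assume in addition that, for some two-dimensional subspace $E$ depending on $F$,
$$
|\nabla^3F(y)-\nabla^3F(y')|\ge|y-y'|/A\quad\text{whenever }y,y'\in U,\ y-y'\in E. \tag{S8}
$$
Enlarge the family to all such functions whose derivatives of order at least $m$, including the Hölder seminorm, are bounded by $A$, and whose lower derivatives are bounded by a large $A'$.

**Active cubes.** Use the maps $\Phi(y)=\xi+\rho y$ onto the cubes of a grid of mesh $\rho$, and take $\lambda=\rho^m$. Activate a cube if it contains a point where $|\nabla^jF|\le\rho^{m-j}$ for all $j<m$. By Taylor's theorem, $F_\Phi$ belongs to the family if $A'$ is large in terms of $A$. Points of inactive cubes have a lower type, with a constant depending on $\rho$.

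For $(v,z_0)$ in an active cube and $(v,z_0+s)\in U$,
$$
F(v,z_0+s)=\partial_z^mF(v,z^*)\,\frac{s^m}{m!}+O\{\rho(\rho+|s|)^{m-1}\}
$$
for an intermediate $z^*$. If $m$ is odd or $\partial_z^mF<0$, this contradicts $F\ge0$ for small $\rho$. Then no cube is active, and induction applies. Otherwise there is an integer $L$, independent of $\rho$, with
$$
F(v,z_0+s)\ge c's^m\ge2A'\lambda\quad\text{for }|s|\ge L\rho. \tag{S9}
$$

**Type 2.** Fix a small $\rho$. Above a neighborhood of the base of an active cube, $\partial_zF$ has a unique zero $z=\phi(v)$. The implicit function theorem bounds $\phi$ in $C^{\beta-1}$. The function $F_1(v)=F(v,\phi(v))$ is nonnegative and satisfies $\nabla F_1=(\nabla_vF)(v,\phi(v))$. So $F_1$ is bounded in $C^\beta$.

By induction on $D$, the functions $F_1$ have $\Delta_\infty$-exponent $\omega_\infty$; they are constants when $D=1$. The difference $F-F_1$ is comparable to $(z-\phi)^2$, so Lemma S3 applies to it. This settles $\Delta_\infty$.

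For $\Delta_\chi$ we use the classical sublevel estimate (see Carbery et al., 1999). If $|f^{(m)}|\ge1$ on an interval, then $\{|f|\le r\}$ has measure at most $C_mr^{1/m}$. When $0\le\nu-F\le\varepsilon$, the case $m=2$ gives
$$
\Delta_\chi\le\varepsilon^2+\int\frac{\varepsilon^2}{F+\varepsilon}\le C\varepsilon^{3/2}.
$$
The resulting exponent is $2\omega_\infty/3\le\omega_\chi$.

**Even $m\ge4$.** Color a cube by its column and by its height index modulo $L+1$. Thus $\Gamma\le C\rho^{-n}$. By (S9), each color contains at most one active cube, and a stray copy is at most $F/2$ wherever it falls. The remainder vanishes on active cubes, is bounded below on stray copies, and elsewhere equals $F$ at points of lower type. It has the required exponent.

At most one copy meets any point. So for $\Delta_\infty$, (S7) holds with $\vartheta=\rho^m$. This suffices because $n/m\le n/4\le\omega_\infty$.

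Now suppose that the $F_\Phi$ have $\Delta_\chi$-loss at most $\varepsilon'$. An active cube contributes at most $\lambda\rho^D\varepsilon'$ to the integral. By (S9), its stray copies contribute at most
$$
C\lambda^2\varepsilon'\rho^n\int_{|s|\ge L\rho}s^{-m}\,ds\le C\lambda\rho^D\varepsilon'.
$$
The contribution to the squared uniform error is at most $2\lambda^2\varepsilon'$. There are $O(\rho^{-n})$ active cubes, so (S7) holds with $\vartheta=\rho^{m+1}$. This suffices when $n/(m+1)\le\gamma/3$. That inequality holds for all $m\ge6$, and for $m=4$ when $n\ge5$.

For type $4^-$, active cubes lie in $\{|\nabla^3F|\le C\rho\}$. By (S8), each slice of this set parallel to $E$ has diameter $O(\rho)$. Its volume is therefore $O(\rho^2)$. We may take $\vartheta=\rho^6$, and $n/6\le\gamma/3$.

The only remaining case is type 4 under $\Delta_\chi$ with $n\le4$.

### S3.4 Fourth-order zeros under KL loss

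Here $\beta\ge5$. After localization, take $S=S_0$ and $U=[-1,2]^n\times[-2Z,2Z]$. Use the family
$$
F\ge0,\qquad 1/A\le\partial_z^4F\le A,\qquad \|F\|_{C^\beta(U)}\le A',
$$
where $A'$ is large in terms of $A$. Apply Proposition 2 with $\theta=4/5$, so that $q=1$. Put $\lambda=\eta^4$.

Call $y_0=(v_0,z_0)\in S_0$ *special* if the degree-four Taylor polynomial of $F$ at $y_0$ agrees with $c_0\{z-\psi(v)\}^4$ up to coefficient errors $\iota\eta^4$. Here $24c_0=\partial_z^4F(y_0)$, and $\psi$ is some affine function with $\psi(v_0)=z_0$. The coefficients of $z^3v_i$ bound $\nabla\psi$ in terms of $A$ and $A'$. This fixes $M$.

A quartic form whose map $e\mapsto\partial_e\nabla^3F$ has rank at most one is a multiple of the fourth power of a linear form. By compactness, all nonspecial points thus have type at most $4^-$, with a common constant depending on $\iota\eta^4$.

In each column containing a special point, choose one and activate a map fitting its $\psi$. On $\Phi U$ we have $|y-y_0|\le Cu$. The rescaled Taylor remainder therefore has $C^\beta$ norm $O(u^5/\eta^4)=O(\iota^4)$. It follows that
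$$
F_\Phi=c_0(z-\tilde\psi)^4+O(\iota)\ \text{ in }C^\beta(U),
$$
where $\tilde\psi$ is affine and $|\tilde\psi(0)|,|\nabla\tilde\psi|_\infty\le1$. Also $\partial_z^4F_\Phi=(\partial_z^4F)\circ\Phi$. So $F_\Phi$ belongs to the family.

Next let $(v,z)\in S_0$ have offset $s=|z-\psi(v)|\ge\eta$, and suppose that $r=|v-v_0|$ satisfies $r^{5/4}\le C\iota s$. Then $(v,\psi(v))\in U$, and at that point $|\partial_z^jF|\le C(r^{5-j}+\iota\eta^4)$ for $j\le3$. A vertical Taylor expansion gives
$$
F(v,z)\ge\frac{s^4}{24A}-C\iota s^4\ge\frac{s^4}{48A}. \tag{S10}
$$
This applies in an active column outside its active box. By (5), it also applies at every point with $J\ge1$ stray copies. At such a point,
$$
J\le C\iota\,(F/\lambda)^{1/4}. \tag{S11}
$$
Each copy is at most $A'\lambda$. For small $\iota$, the stray copies therefore miss the active boxes and sum to at most $F/2$. On each part of the partition, $R$ is zero, or is bounded below, or equals $F$ at points of type at most $4^-$. So the remainders have exponent $\omega_\chi$.

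Suppose that the $F_\Phi$ have $\Delta_\chi$-loss at most $\varepsilon'$. The active boxes contribute at most $\lambda\eta\varepsilon'=\eta^5\varepsilon'$. By (S11) and the sublevel estimate with $m=4$, the stray copies contribute at most
$$
2\varepsilon'\int_{\{F\ge\lambda\}}\frac{(J\lambda)^2}{F}\le C\varepsilon'\lambda^{3/2}\int_{\{F\ge\lambda\}}F^{-1/2}\le C\eta^5\varepsilon'.
$$
Since $J\le C/\eta$, the contribution to the squared uniform error is at most $C\eta^6\varepsilon'$. Thus (S7) holds with $\vartheta=\eta^5$ and $\Gamma\le\eta^{-4n/5-\kappa}$. Finally, $4n/25\le n/6\le\omega_\chi$. This completes the proof of Lemma S4. ∎

### S3.5 Completion of Theorems 1 and 2

**Flat regions.** Take $S=[0,1)^D$ and $U=[-1,2]^D$. Any bounded family can be localized to the family of nonnegative functions on $U$ with Hölder seminorm at most $A$ and derivatives of order less than $\beta$ bounded by a large $A'$.

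Use cubes of side $\rho$, each with its own color, and take $\lambda=\rho^\beta$. Activate a cube if it contains a point where $|\nabla^jF|\le\rho^{\beta-j}$ for all $j<\beta$. Then $F_\Phi$ belongs to the family, and Lemma S4 applies on the inactive cubes. For both losses, (S7) holds with $\Gamma=\rho^{-D}$ and $\vartheta=\rho^\beta$. Since both exponents are at least $D/\beta$, the upper bounds follow for $\beta\ge\beta_0$.

**Low smoothness.** If $\beta<\beta_0$, convolve at scale $h$ as in Lemma S3 and add $Ch^\beta$. This gives $\bar F$ with
$$
0\le\bar F-F\le Ch^\beta,\qquad \|\bar F\|_{C^{\beta_0}}\le Ch^{\beta-\beta_0}.
$$
At smoothness $\beta_0$ the uniform exponent is $D/\beta_0$. Apply that result to $h^{\beta_0-\beta}\bar F$ with tolerance $h^{\beta_0}$. For every $\kappa>0$, it yields $0\le\nu-F\le Ch^\beta$ with $O(h^{-D-\kappa})$ amplitudes. By (S4), both losses have exponent $D/\beta$.

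**Smooth amplitudes.** Construct the approximation on a slightly larger cube. Convolve every amplitude with a smooth probability kernel $K$ of very small support, and include a constant amplitude. With $e=\nu-m$, the new approximant
$$
\nu*K+\|m-m*K\|_\infty
$$
dominates $m$. Since $(e*K)^2/(\nu*K)\le(e^2/\nu)*K$, both error bounds increase by an arbitrarily small amount, uniformly over $\mathcal H^\beta$. ∎

## References

Barak, B., Braverman, M., Chen, X. and Rao, A. (2013). How to compress interactive communication. *SIAM Journal on Computing* 42.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26.

Bogomolov, Y., Fiorini, S., Maksimenko, A. and Pashkovich, K. (2015). Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry* 53.

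Braverman, M. and Weinstein, O. (2016). A discrepancy lower bound for information complexity. *Algorithmica* 76.

Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society* 12.

Cohen, A., Pohoata, C. and Zakharov, D. (2025). Lower bounds for incidences. *Inventiones Mathematicae* 240.

de Boor, C. and Daniel, J. W. (1974). Splines with nonnegative B-spline coefficients. *Mathematics of Computation* 28.

Fawzi, H. (2018). On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.

Fawzi, H. and Parrilo, P. A. (2015). Lower bounds on nonnegative rank via nonnegative nuclear norms. *Mathematical Programming* 153. arXiv:1210.6970.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences* 75.

Forney, G. D. (1971). Burst-correcting codes for the classic bursty channel. *IEEE Transactions on Communication Technology* 19.

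Hatami, H., Hosseini, K. and Lovett, S. (2020). Sign rank vs discrepancy. *35th Computational Complexity Conference*.

Higdon, D., Gattiker, J., Williams, B. and Rightley, M. (2008). Computer model calibration using high-dimensional output. *Journal of the American Statistical Association* 103.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375. arXiv:2006.08836.

Lee, D. D. and Seung, H. S. (2001). Algorithms for non-negative matrix factorization. *Advances in Neural Information Processing Systems* 13.

Li, J. (2026). Nonnegativity shapes predictive uncertainty: Complementary model fits and quantile construction. arXiv:2611.00695.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

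Pohoata, C. (2026). The sharp exponent for the minimal distance problem. Preprint.

Shitov, Y. (2014). Sublinear extensions of polygons. arXiv:1412.0728.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.
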